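# How much do higher-point OTOCs add to the four-point OTOC? Typical observables versus Pauli operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far free mutual information (FMI) and higher-point out-of-time-ordered correlators (OTOCs) can improve on the four-point OTOC at infinite temperature. Take any unitary dynamics in finite dimension, two regions, and a Haar-rotated traceless involution on each. If $p$ is the four-point OTOC averaged over the two regions, the mean $2n$-point OTOC is at most $Cn^{13}p$ in absolute value. The first $N$ terms of the OTOC series for the FMI sum on average to at most $Cp^{1/13}\log N$. The constant is universal. The linear dependence on $p$ in the first bound and the logarithm in the second are optimal, although the other exponents may not be. The bounds are informative when both regions are large, and the first extends to multi-time correlators. For Pauli operators no such bound holds. We construct local random circuits with any finite number of prescribed, decreasing integer butterfly velocities, one for each of the 4-point, 8-point, 16-point, … OTOCs. In these circuits the four-point OTOC decays for all traceless few-qubit observables supported within unit cells, while every pair of Pauli operators has infinite FMI at all times.

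## 1 Introduction and summary of results

Scrambling is usually diagnosed by the decay of a four-point function. Chaotic dynamics is expected to achieve more, namely free independence of observables at well-separated times. For traceless involutions $A$ and $B$, freeness is the vanishing of the whole hierarchy

$$\mathrm{OTOC}_n=\tau\big[(A(t)B)^n\big],\qquad \tau=\tfrac1d\mathrm{Tr},\qquad n=1,2,\dots$$

The usual four-point function is $\mathrm{OTOC}_2$. The higher members have been studied as finer probes of chaos and in connection with unitary designs [2, 3].

Vardhan and Wang [1] gave this hierarchy an information-theoretic meaning. Their free mutual information measures the volume of operators whose correlations with $B$ imitate those of $A(t)$. They expressed it, within a stated regime of validity, as a series of squared OTOCs. The partial sums of that series and of its ensemble version are

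$$I_N=\sum_{n=1}^N\frac2n\,\mathrm{OTOC}_n^2,\qquad \mathcal I_N=\sum_{n=1}^N\frac2n\,(\mathbb E\,\mathrm{OTOC}_n)^2. \tag{1.1}$$

They also showed that the FMI can detect more than $\mathrm{OTOC}_2$. Random Clifford and PFC unitaries reproduce the Haar average of $\mathrm{OTOC}_2$, yet have Pauli pairs with $\mathrm{OTOC}_4=1$. They asked for a system that is chaotic according to $\mathrm{OTOC}_2$ but whose FMI decays later or never.

Our goal is to find out how far this separation can be pushed. There are two questions:

(i) Can it hold for typical observables, rather than specially chosen ones?

(ii) How large can it be for Pauli operators in a local system?

The answer to (i) is no, for every dynamics. Let $A$ and $B$ be Haar-rotated within regions of dimensions $D_1$ and $D_2$. We prove

$$|\mathbb E\,\mathrm{OTOC}_n|\le Cn^{13}p,\qquad p\le|\mathbb E\,\mathrm{OTOC}_2|+D_1^{-2}+D_2^{-2}, \tag{1.2}$$

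where $p$ is the region-averaged four-point OTOC. The total dimension $d$ does not appear, and the dynamics need not be random. The main consequences are as follows.

1. Any lack of freeness forces a lower bound on the four-point function: $p\ge c\,(\mathbb E I_N/\log N)^{13}$ (Theorem 4.1). For small $p$, one needs $\exp(p^{-\Theta(1)})$ orders before the FMI series can accumulate a value of order one.
2. Pairwise scrambling implies joint freeness. Theorem 3.1 bounds correlators of typical observables in any number of regions at any times, provided each pair either commutes or has small $p$.

For (ii), we show that the separation can be arbitrarily deep. Given integers $v_1>\dots>v_H\ge1$, Theorem 5.1 gives a local random circuit in which $\mathrm{OTOC}_{2^s}$ of few-qubit Pauli operators has butterfly velocity exactly $v_s$, while $\mathrm{OTOC}_{2^{H+1}}$ never decays. This answers the question of [1] for few-qubit observables supported within unit cells.

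The closest antecedents of Theorem 3.1 are Voiculescu's asymptotic freeness theorem [4] and its extension to overlapping tensor factors by Charlesworth and Collins [5] (see also [6]). Those results use a common tensor decomposition, which time evolution destroys. Theorem 3.1 allows subsystems in arbitrary relative position. Dynamical freeness has been studied in particular models, including dual-unitary circuits [7], a minimal circuit model [8] and random matrix product unitaries [9]. The quantity $p$ is familiar from scrambling and decoding [10, 11], and $1-p$ is Zanardi's mutual averaged non-commutativity [12]. We are not aware of an earlier bound on higher correlators in terms of $p$ alone. An order-dependent effective butterfly velocity was discussed in [13] for locally scrambled circuits, where it is expected to increase with the order.

The plan of the paper is as follows. Section 2 gives the definitions. Section 3 proves the general bound, and Section 4 applies it to the FMI. Section 5 constructs the circuit, and Section 6 lists open questions. The computations behind the main lemmas are in the appendices.

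## 2 Typical observables and the averaged OTOC

We work in the algebra $M_d$ of $d\times d$ matrices, with $\|x\|_2^2=\tau(x^\dagger x)$. A *subsystem* is a $*$-subalgebra $\mathcal A_i\cong M_{D_i}$, with $D_i\ge2$, that contains the identity. The example to keep in mind is the algebra of a region, evolved to some time. Fix any finite family of subsystems.

Write $\mathbb E_P$ for the uniform average over a Weyl basis of $\mathcal A_i$. This is an orthonormal basis of $D_i^2$ unitaries, one of which is the identity. The tensor $\mathbb E_P\,P\otimes P^\dagger$ is the same for every orthonormal basis. In expressions linear in $P$ and in $P^\dagger$, we may therefore replace $P$ by $P^\dagger$, or by $gPh$ for unitaries $g,h\in\mathcal A_i$.

The normalized partial trace

$$\Phi_i(x)=\mathbb E_P\,P^\dagger xP$$

is the orthogonal projection onto the commutant of $\mathcal A_i$. It equals $\tau(x)$ for $x\in\mathcal A_i$. With $P\in\mathcal A_i$ and $Q\in\mathcal A_j$ independent, define

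$$p_{ij}=\mathbb E_{P,Q}\,\tau(P^\dagger Q^\dagger PQ),\qquad p_{ij}(x)=\mathbb E_Q\|\Phi_i(xQx^\dagger)\|_2^2\quad(x\text{ unitary}).$$

Expanding the norm gives $p_{ij}(1)=p_{ij}=p_{ji}$ and $p_{ij}(x)=p_{ji}(x^\dagger)\le1$. The term $Q=1$ gives $p_{ij}\ge D_j^{-2}$, with equality when $i=j$.

We say that $i$ and $j$ *commute* if their algebras commute. Otherwise they *interact*. In particular, $i$ interacts with itself. Set

$$p=\max\{p_{ij}: i,j\text{ interact}\}.$$

Let $u_i$ be independent Haar unitaries in $\mathcal A_i$. A *letter of type $i$* is $u_imu_i^\dagger$, where $m\in\mathcal A_i$ is a fixed traceless unitary. Letters of the same type share $u_i$ but may have different $m$. A product of letters is a *reduced word* if any two letters of the same type are separated by a letter of a different type that interacts with it.

The vanishing of traces of reduced words is graph independence, or $\varepsilon$-freeness, as in [5]. It is ordinary freeness when no two subsystems commute.

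For a letter $a$ of type $i$, the mean $\mathbb E\,a\otimes a^\dagger$ is the average of $P\otimes P^\dagger$ over $P\ne1$. Hence, for letters $a,b$ of types $i\ne j$,

$$1-p_{ij}=(1-D_i^{-2})(1-D_j^{-2})\big(1-\mathbb E\,\tau(a^\dagger b^\dagger ab)\big). \tag{2.1}$$

This gives the second inequality in (1.2).

## 3 A bound on all higher-point correlators

**Theorem 3.1.** *There is a universal constant $C$ such that, for any family of subsystems and any reduced word $w$ of length $n\ge1$,*

$$\mathbb E|\tau(w)|^2\le Cn^{12}p .$$

*If the first and last letters of $w$ have different, interacting types, then also*

$$|\mathbb E\,\tau(w)|\le Cn^{13}p .$$

By (2.1), when all $D_i\to\infty$ the condition $p\to0$ is necessary as well as sufficient for these traces to vanish asymptotically. For even $D_i$, a traceless Hermitian contraction is a convex combination of traceless involutions, so the theorem covers such observables too.

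The proof is an approximate version of the ping-pong argument for free groups, as used for operator algebras in [14]. We build operators that test which type a word begins with. Their errors are four-point functions.

### 3.1 Operators that detect the first letter

Give smooth $M_d$-valued functions of the $u_i$ the inner product $\langle f,g\rangle=\mathbb E\,\tau(f^\dagger g)$ and the associated norm $\|f\|$. For anti-Hermitian $X\in\mathcal A_i$, let $\partial_X$ be the derivative along $u_i\mapsto e^{sX}u_i$. Extend it complex-linearly in $X$. Haar invariance shows that the adjoint of $\partial_X$ is $\partial_{X^\dagger}$. Define the symmetric operators

$$K_i=\mathbb E_P\,P^\dagger\partial_P,\qquad J_i=1-K_i .$$

On a letter $a$ of type $i$ we have $\partial_Pa=Pa-aP$. On a word,

$$\partial_Pw=\sum_{w=xy}\pm\,xPy,\qquad K_iw=\sum_{w=xy}\pm\,\Phi_i(x)\,y. \tag{3.1}$$

The sums run over cuts just before ($+$) and just after ($-$) each letter of type $i$.

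Let $\pi_n$ be the supremum of $\mathbb E\,p_{ij}(x)$ over interacting $i,j$ and reduced words $x$ of length at most $n$, including the empty word. Then $p\le\pi_n\le1$. Put

$$\eta_n=12\,n^2p^{1/4}\pi_n^{3/4}.$$

**Lemma 3.2.** *Let $f,g$ be suffixes of one reduced word of length at most $n$, where $n\ge1$. Let $a$ be a letter of type $i$, and let $j\ne i$ interact with $i$. Then each of*

$$|\langle K_if,K_jf\rangle|,\qquad|\langle K_if,J_if\rangle|,\qquad|\langle J_if,aJ_ig\rangle|$$

*is at most $\eta_n$.*

The proof is in Appendix A.

Call a letter *initial* in a word if its type commutes with the types of all earlier letters. Define *terminal* in the same way with later letters. Set $\Delta_i(w)=\|J_iw\|^2$ if $w$ has an initial letter of type $i$, and $\Delta_i(w)=\|K_iw\|^2$ otherwise.

**Lemma 3.3.** *For a reduced word $w$ of length at most $n$, every $\Delta_i(w)$ is at most $8n\eta_n$.*

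*Proof.* We have $K_i1=0$. We add letters on the left one at a time and show that $\max_i\Delta_i$ grows by at most $8\eta_n$ at each step. Write $w=aw'$, with $a$ of type $j$. Since $w$ is reduced, $w'$ has no initial letter of type $j$.

Inserting $1=K_j+J_j$ gives

$$\|J_jw\|^2=\langle J_jw,aK_jw'\rangle+\langle J_jw,aJ_jw'\rangle-\langle J_jw,K_jw\rangle\le\|J_jw\|\,\|K_jw'\|+2\eta_n .$$

Using $rs\le(r^2+s^2)/2$, we get $\Delta_j(w)\le\Delta_j(w')+4\eta_n$.

If $i\ne j$ interacts with $j$, then $w$ has no initial letter of type $i$, and

$$\|K_iw\|^2=\langle K_iw,J_jw\rangle+\langle K_iw,K_jw\rangle-\langle K_iw,J_iw\rangle\le\|K_iw\|\,\|J_jw\|+2\eta_n .$$

Thus $\Delta_i(w)\le\Delta_j(w)+4\eta_n$.

If $i$ commutes with $j$, then $K_iw=aK_iw'$, so $\Delta_i(w)=\Delta_i(w')$. ∎

**Lemma 3.4.** *If a reduced word $x$ of length at most $n$ contains a letter whose type interacts with $i$, then*

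$$\mathbb E\|\Phi_i(x)\|_2^2\le32(n+1)\eta_{n+1}.$$

*Proof.* Suppose first that $x$ has no terminal letter of type $i$. Take any letter $a$ of type $i$. Then $xa$ is reduced, and it has an initial letter of type $i$ exactly when $x$ does. By (3.1),

$$K_i(xa)-(K_ix)a=\Phi_i(x)a-\Phi_i(xa).$$

The left side also equals $(J_ix)a-J_i(xa)$. By Lemma 3.3, its squared norm is at most $32(n+1)\eta_{n+1}$.

The two terms on the right are orthogonal, because $\Phi_i(\Phi_i(x)a)=\Phi_i(x)\tau(a)=0$. This proves the bound for both $x$ and $xa$.

Otherwise, commute the terminal letter to the end and write $x=x'a$. The word $x'$ is reduced and has no terminal letter of type $i$. If it contains a letter interacting with $i$, the previous case applies to $x'$ and $a$. If it does not, then $\Phi_i(x)=x'\tau(a)=0$. ∎

### 3.2 Closing the estimate

Since $\pi_n\le1$, we already have a bound proportional to $p^{1/4}$. To make it linear in $p$, we apply Lemma 3.4 to $\pi_n$ itself.

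*Proof of Theorem 3.1.* Let $i,j$ interact, and let $x$ be reduced of length at most $n$. Deleting a terminal letter leaves a reduced word. If its type is $j$ or commutes with $j$, the deletion does not change $p_{ij}(x)$. Delete such letters until none remain.

Then $xbx^\dagger$ is reduced for every letter $b$ of type $j$. Indeed, consider the last letter of any type $k$ in $x$. Either it is followed within $x$ by an interacting letter, or it is terminal. In the second case $k\ne j$ and $k$ interacts with $j$, so $b$ supplies the separation.

In the definition of $p_{ij}(x)$, replace $Q$ by $u_jQu_j^\dagger$. The term $Q=1$ contributes $D_j^{-2}\le p$. Lemma 3.4 applies to every other term. Hence

$$\pi_n\le p+384(2n+2)^3p^{1/4}\pi_{2n+2}^{3/4}.$$

Let $\Lambda=\sup_{n\ge0}\pi_n/(n+2)^{12}$, which is finite. The last inequality gives

$$\pi_n\le385\cdot2^{12}(n+2)^{12}p^{1/4}\Lambda^{3/4},$$

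so $\Lambda\le(385\cdot2^{12})^4p$. Lemma 3.4 now becomes

$$\mathbb E\|\Phi_i(x)\|_2^2\le Cn^{12}p. \tag{3.2}$$

Let $i$ be the type of the first letter of $w$. The first claim follows from $|\tau(w)|\le\|\Phi_i(w)\|_2$.

For the second claim, symmetry of $K_i$ gives

$$0=\langle1,K_iw\rangle=\sum_{w=xy}\pm\,\mathbb E\,\tau\big(\Phi_i(x)\Phi_i(y)\big).$$

The cut $x=1$ contributes $\mathbb E\,\tau(w)$. In each of the fewer than $2n$ other terms, $x$ contains the first letter of $w$ and $y$ contains the last. Both letters interact with $i$. Cauchy–Schwarz and (3.2) finish the proof. ∎

## 4 Free mutual information of typical observables

Take two subsystems and set $p=p_{12}$. Let $a$ and $b$ be Haar-rotated traceless involutions in them, playing the roles of $A(t)$ and $B$.

In [1], the FMI at resolution $(\delta,N)$ is $-\frac4{d^2}\log f_{\delta,N}$. Here $f_{\delta,N}$ is the probability that a Haar conjugate $\tilde a$ of $a$ in all of $M_d$ satisfies

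$$|\tau((\tilde ab)^n)-\tau((ab)^n)|<\delta\quad\text{for all }n\le N.$$

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $N\ge2$ and $\delta>0$:*

*(a) $(\mathbb E\,\mathrm{OTOC}_2)^2\le\mathcal I_N\le CN^{26}p^2$.*

*(b) $\mathbb E\,I_N\le Cp^{1/13}\log N$.*

*(c) With $\epsilon=CN^{13}p/\delta^2$, we have $f_{\delta,N}\ge1-\epsilon$ with probability at least $1-\epsilon$.*

*Proof.* If the subsystems commute, then $p=1$ and the claims are trivial. Otherwise $(ab)^n$ is reduced, and (a) follows from Theorem 3.1.

For (c), Chebyshev's inequality gives $|\mathrm{OTOC}_n|<\delta/2$ for all $n\le N$ with probability at least $1-\epsilon$. The same holds with $\tilde a$ in place of $a$: apply Theorem 3.1 with both subsystems equal to $M_d$, whose averaged OTOC is $d^{-2}\le p$.

For (b), write $c_n=\tau((ab)^n)=c_{-n}$, and let $\theta_k$ be the eigenphases of $ab$. Define

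$$S(M)=\frac1M\sum_{|n|<M}\Big(1-\frac{|n|}M\Big)c_n^2=\frac1{d^2}\sum_{k,l}\chi_M(\theta_k-\theta_l),\qquad \chi_M(\theta)=\frac{\sin^2(M\theta/2)}{M^2\sin^2(\theta/2)}. \tag{4.1}$$

Since $\chi_{2M}(\theta)=\chi_M(\theta)\cos^2(M\theta/2)$, we have $S(2M)\le S(M)$. Also,

$$\sum_{M\le n<2M}\frac2n c_n^2\le8S(4M).$$

Summing over dyadic blocks gives

$$I_N\le I_M+8(1+\log_2N)\,S(M).$$

Theorem 3.1 yields $\mathbb E I_M\le CM^{12}p$ and $\mathbb E S(M)\le M^{-1}+CM^{12}p$. Choose $M=\lceil p^{-1/13}\rceil$. ∎

### 4.1 Optimality

**The linear dependence on $p$.** Take disjoint regions $X,Y$ of dimension $D$, and a projection $\Pi$ on the remaining degrees of freedom with $\tau(\Pi)=\kappa$. Evolve by

$$U=\Pi+(1-\Pi)\,\mathrm{SWAP}_{XY}.$$

The evolved algebra of $X$ commutes with that of $Y$ in the first sector, and coincides with it in the second. Therefore $p=\kappa+(1-\kappa)D^{-2}$. Theorem 3.1, applied in the second sector, gives $\mathbb E\,\mathrm{OTOC}_{2k}\to\kappa$ as $D\to\infty$. No higher power of $p$ is possible at any even order. The faster decay of higher orders seen in the models of [1] is thus not a general law.

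**The logarithm.** Let both subsystems be the same region of dimension $D$, so that $p=D^{-2}$. The product $ab$ has at most $D$ distinct eigenvalues, so (4.1) gives $S(M)\ge1/D$. Hence $T_k=\sum_{n=1}^kc_n^2$ satisfies $2T_k\ge(k+1)/D-1$. For $N\ge D$,

$$I_N\ge\sum_{k=D}^N\frac{2T_k}{k(k+1)}\ge\sqrt p\,\big(\log(N\sqrt p)-1\big).$$

The factor $\log N$ is therefore necessary, and the infinite series cannot be bounded in terms of $p$. For small $p$, reaching $\mathbb EI_N\ge1$ requires $\log N\ge cp^{-1/13}$, while $\log N=O(p^{-1/2})$ can suffice.

### 4.2 Physical implications

For large regions, (2.1) and Theorem 4.1(a) show that at fixed $N$ the partial sum $\mathcal I_N$ is comparable to $p^2$ whenever $p\gg D_1^{-2}+D_2^{-2}$. It has no later front and no slower decay rate of its own.

Theorem 3.1 is linear in $p$, so it can be averaged over any ensemble of evolutions. For a unitary 2-design, $\mathbb Ep\le D_1^{-2}+D_2^{-2}$. Thus the Clifford and PFC ensembles, which fail to make Pauli operators free, do make typical observables on growing regions asymptotically free.

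## 5 A local circuit with many butterfly velocities

Consider a chain of unit cells, each containing a fixed number of qubits. We use a ring long enough that no light cone wraps around, and write $A(t)=U(t)AU(t)^\dagger$.

**Theorem 5.1.** *Fix $\ell,H\ge1$ and integers $v_1>\dots>v_H\ge1$. There is a random circuit with the properties below. Each time step has bounded depth, its gates act on neighboring cells, and its random gates are independent and identically distributed across cells and steps.*

*(a) Let $A,B$ be traceless, of norm at most one, and supported on at most $\ell$ qubits of cell $0$ and cell $x$ respectively. For $1\le s\le H$ and $1\le n<2^{s+1}$,*

$$\mathbb E\,|\mathrm{OTOC}_n|\le C'e^{-(v_st-|x|)},$$

*where $C'$ depends only on the fixed parameters.*

*(b) Let $A,B$ be Pauli strings in cells $0$ and $x$. In every realization, $(A(t)B)^{2^s}=1$ whenever $|x|>v_st$. For arbitrary Pauli strings and all times, $(A(t)B)^{2^{H+1}}=1$.*

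For non-identity Pauli operators as in (a), $\mathrm{OTOC}_{2^s}$ therefore has butterfly velocity exactly $v_s$. Set $v_{H+1}=0$. Along a ray with $v_{s+1}<|x|/t<v_s$, periodicity in $n$ gives

$$I_N\longrightarrow2^{-s}\sum_{k\le N/2^{s+1}}\frac1k\quad\text{in probability}.$$

The full series diverges at all times. The spectrum of $A(t)B$ has at most $2^{H+1}$ points, so the FMI is also infinite in the convention of [1].

In the same circuit, two $\ell$-qubit regions have $\mathbb Ep\le2\cdot4^{-\ell}+C'e^{-(v_1t-|x|)}$. If $\ell$ is large compared with $H$, Theorem 3.1 makes all these OTOCs small for typical observables already inside the fastest cone.

### 5.1 Construction

The construction extends the PFC mechanism of [1] in two ways. It stacks layers of controlled permutations, and it uses an encoding that prevents any few-qubit Pauli operator from being diagonal.

Each cell $z$ contains $H$ *towers*, which do not interact with each other. Tower $s$ consists of $q$-bit *base* registers $\sigma_z,\rho_z,\lambda_z$ and $q$-bit *upper* registers $y_z^{(1)},\dots,y_z^{(s)}$. Write $y_z^{(0)}=\sigma_z$. A cell has $L=q\sum_s(s+3)$ qubits, and all additions are modulo 2.

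One time step acts on tower $s$ as follows.

1. Repeat $v_s$ times: add $\rho_z+\lambda_z$ to $\sigma_z$ in every cell, then move each $\rho$ one cell right and each $\lambda$ one cell left. The opposite shifts take two layers of swaps.
2. In each cell apply a *kick*. For $j=1,\dots,s$ in order, add $\varphi_j(y_z^{(0)},\dots,y_z^{(j-1)})$ to $y_z^{(j)}$. The $\varphi_j$ are uniformly random functions, drawn independently for each layer, tower, cell and step.

Let $W(t)$ be the resulting permutation of basis states. The physical evolution is

$$U(t)=G^\dagger W(t)G,$$

where $G$ applies one fixed Clifford unitary to every cell.

For a Pauli string $P$ in a cell, $GPG^\dagger$ flips a set of bits. Denote the flip vectors on registers $\rho$ and $\lambda$ of tower $s$ by $\alpha^s_\rho(P)$ and $\alpha^s_\lambda(P)$. They are additive under products of Pauli strings.

**Lemma 5.2.** *For all sufficiently large $q$, one can choose $G$ so that*

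$$\alpha_\rho^s(P)+\alpha_\lambda^s(Q)\ne0$$

*for every $s$ and all Pauli strings $P,Q$ of weight at most $\ell$ that are not both proportional to the identity.*

Fix such a $G$, taking $q$ large enough that also $H4^{H+2}2^{-q}\le e^{-2}$. From now on we work in the frame rotated by $G$, and the next two lemmas concern a single tower $s$.

**Lemma 5.3.** *Let $P_i$ and $Q_i$, $1\le i\le n<2^{s+1}$, be the encodings of non-identity Pauli strings on fixed sets of at most $\ell$ qubits in cells $0$ and $x$ respectively. The permutation of tower $s$ induced by $\prod_iW P_iW^\dagger Q_i$ fixes any given basis state with probability at most $e^{v_s+1}e^{-(v_st-|x|)}$.*

**Lemma 5.4.** *For any Hermitian Pauli strings $P,Q$ on tower $s$, $(WPW^\dagger Q)^{2^{s+1}}=1$.*

The three lemmas are proved in Appendix B.

*Proof of Theorem 5.1.* Expand $A$ and $B$ in non-identity Pauli strings. The absolute values of the coefficients of each sum to at most $2^\ell$. Each resulting word is a permutation matrix with phases and factorizes over towers. Its normalized trace is bounded in absolute value by the fraction of fixed points in tower $s$. Lemma 5.3 gives (a).

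For (b), the encoded $A(t)B$ is, up to sign, a tensor product over towers. If $|x|>v_st$, the two operators have disjoint supports in each tower $s'\ge s$, so their product there squares to one. In a tower $s'<s$, Lemma 5.4 shows that its order divides $2^{s'+1}$, and hence $2^s$. The last assertion follows from Lemma 5.4 applied to all towers. ∎

## 6 Discussion and outlook

For typical observables on large regions, the four-point OTOC already decides freeness. For Pauli operators, no fixed number of OTOCs decides it, even in a local circuit. What the FMI adds at moderate resolution therefore concerns the particular observables chosen. Several questions remain.

- **Optimal exponents.** Section 4.1 places the best power of $p$ in Theorem 4.1(b) between $1/13$ and $1/2$. The value $1/2$ would mean that every system is as free as a pair of random matrices of dimension $p^{-1/2}$. Our constants are also far from optimized.

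- **Small regions.** Since $p\ge D_i^{-2}$, Theorem 3.1 says nothing useful about single qubits. Theorem 5.1 shows that a bound for them cannot follow from the decay of four-point functions alone.

- **The full series.** Controlling the limit $N\to\infty$ needs information about near-degeneracies of $A(t)B$, which $p$ does not supply.

- **Autonomous dynamics.** Our circuit is random in time and classical in an encoded basis, and some observables on a whole cell do not scramble. We do not know whether a time-independent local Hamiltonian can have a similar hierarchy of velocities.

## Appendix A. Proof of Lemma 3.2

We first bound a crossing of two averages by its four gaps. This repeated use of Cauchy–Schwarz is in the spirit of the estimates in [15, 16].

**Lemma A.1.** *For independent $P\in\mathcal A_i$ and $Q\in\mathcal A_j$, and unitaries $x_1,\dots,x_4$,*

$$\big|\mathbb E_{P,Q}\,\tau(P^\dagger x_1Q^\dagger x_2Px_3Qx_4)\big|^4\le p_{ij}(x_1)\,p_{ji}(x_2)\,p_{ij}(x_3)\,p_{ji}(x_4).$$

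*Proof.* Averaging over $P$ turns the trace into $\tau\big(\Phi_i(x_1Q^\dagger x_2)\,\Phi_i(x_3Qx_4)\big)$. Apply Cauchy–Schwarz, including the average over $Q$. Each of the two resulting factors has the form

$$\mathbb E_Q\|\Phi_i(xQy)\|_2^2=\mathbb E_P\,\tau\big(\Phi_j(x^\dagger P^\dagger x)\,\Phi_j(yPy^\dagger)\big)\le\sqrt{p_{ij}(x)\,p_{ji}(y)}.\qquad∎$$

**Different types.** Derivatives in $u_i$ and $u_j$ commute. Integrating by parts twice gives

$$\langle K_if,K_jf\rangle=\mathbb E_{P,Q}\langle\partial_{Q^\dagger}f,\,PQ^\dagger\partial_{P^\dagger}f\rangle .$$

By (3.1), this is a signed sum of at most $4n^2$ averages of the form

$$\mathbb E\,\tau\big(P^\dagger(yy'^\dagger)\,Q\,(x'^\dagger)\,P\,(1)\,Q^\dagger(x)\big),\qquad f=xy=x'y'. \tag{A.1}$$

Both $y$ and $y'$ are suffixes of one word, so $yy'^\dagger$ equals a subword or its adjoint. Three gaps are therefore reduced words of length at most $n$, and the remaining gap is $1$. Lemma A.1 and Hölder's inequality bound each term by $p^{1/4}\pi_n^{3/4}$.

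**One type.** Drop the index $i$. Let $m\in\mathcal A$ be any unitary, and put $a=umu^\dagger$. We prove

$$|\langle Jf,aJg\rangle-\tau(m)\langle f,Jg\rangle|\le\eta_n. \tag{A.2}$$

Taking $m$ traceless gives the third bound of Lemma 3.2. Taking $m=1$ and $f=g$ gives the second.

Let $R_X$ be the derivative along $u\mapsto ue^{sX}$, again extended complex-linearly. Its adjoint is $R_{X^\dagger}$, and $[R_X,R_Y]=R_{[X,Y]}$. Write $\hat X=uXu^\dagger$, $\tilde f=u^\dagger f$ and $\tilde g=u^\dagger g$. Pointwise,

$$R_X\tilde g=u^\dagger\big(-\hat Xg+\partial_{\hat X}g\big)=u^\dagger\sum_{g=xy}\pm\,x\hat Xy, \tag{A.3}$$

with at most $2n+1$ terms. In particular, $\tilde K=-\mathbb E_PP^\dagger R_P$ satisfies $\tilde K\tilde g=u^\dagger Jg$. It follows that

$$\langle Jf,aJg\rangle=\langle\tilde K\tilde f,m\tilde K\tilde g\rangle=\mathbb E_{P,Q}\langle\tilde f,\,PmQ^\dagger R_{P^\dagger}R_Q\,\tilde g\rangle .$$

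Now use $R_{P^\dagger}R_Q=R_QR_{P^\dagger}+R_{P^\dagger Q}-R_{QP^\dagger}$. The substitutions $Q\to PQ$ and $Q\to QP$ give, respectively,

$$\mathbb E_{P,Q}\,PmQ^\dagger R_{P^\dagger Q}=D^{-2}R_m,\qquad \mathbb E_{P,Q}\,PmQ^\dagger R_{QP^\dagger}=-\tau(m)\tilde K .$$

Therefore

$$\langle Jf,aJg\rangle-\tau(m)\langle f,Jg\rangle=D^{-2}\langle\tilde f,R_m\tilde g\rangle+\mathbb E_{P,Q}\langle R_{Q^\dagger}\tilde f,\,PmQ^\dagger R_{P^\dagger}\tilde g\rangle .$$

By (A.3), the first term has absolute value at most $(2n+1)p$.

The second term expands into at most $(2n+1)^2$ terms of the form (A.1). Here $g=xy$ and $f=x'y'$, the bases are $\hat P,\hat Q$, and the gap $1$ is replaced by $a$. Basis independence removes the hats. Since $p_{ii}(a)=D^{-2}\le p$, each term is again bounded by $p^{1/4}\pi_n^{3/4}$.

Finally, $(2n+1)^2+(2n+1)\le12n^2$, which proves (A.2). ∎

## Appendix B. Proofs of the circuit lemmas

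### B.1 Proof of Lemma 5.2

Choose $G$ uniformly at random. Suppose $P,Q$ are distinct and non-identity. Their images, modulo phases, are uniform among the ordered pairs of distinct non-identity strings with the same commutation relation. There are at least $16^L/4$ such pairs. The linear condition $\alpha^s_\rho(P)+\alpha^s_\lambda(Q)=0$ therefore has probability at most $4\cdot2^{-q}$.

If $P=Q$, or if one string is the identity, the probability is at most $2^{-q}$. A union bound gives total failure probability at most $4H(4L)^{2\ell}2^{-q}$. This tends to zero because $L=O(q)$. ∎

### B.2 Proof of Lemma 5.3

The idea is that each upper layer doubles the length of the shortest closed trajectory, much as mod-2 homology covers increase girth [17].

Write $v=v_s$, and fix an initial basis state. Throughout the word, the base registers follow a deterministic trajectory. The upper registers of cell $z$ depend only on that trajectory and on the kicks at $z$. Hence the events

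$$\mathcal R_z=\{\text{all base registers and the upper registers of cell }z\text{ return to their initial values}\}$$

are independent. We show that $\Pr(\mathcal R_z)\le e^{-2}$ whenever

$$\max(0,x)<z\le(vt+x-v)/2 .$$

There are at least $(vt-|x|-v-1)/2$ such cells, so this proves the lemma.

**Isolating one kick.** Put $t'=\lfloor z/v\rfloor+1$. Then $0<z<vt'$ and $0<z-x\le v(t-t')$. Write $W=W_2FW_1$, where $F$ is the kick at cell $z$ in step $t'$, and condition on all other kicks. After conjugation by $W_2$, the word alternates between factors

$$F(W_1P_iW_1^\dagger)F^\dagger\qquad\text{and}\qquad W_2^\dagger Q_iW_2 .$$

Both $W_1P_iW_1^\dagger$ and $W_2^\dagger Q_iW_2$ are independent of $F$. Each translates the base, and adds to $y_z^{(j)}$ a function of the base and of $y_z^{(1)},\dots,y_z^{(j-1)}$.

The first operator shifts $\sigma_z$ by $\alpha_\rho(P_i)$, because the right-moving flip has passed cell $z$. The second shifts $\sigma_z$ by $\alpha_\lambda(Q_i)$, because under backward evolution the $\lambda$ flip moves right and reaches $z$. Here $\alpha$ refers to the strings before encoding.

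Let $Y_e^{[j]}$ be the value of $(y_z^{(0)},\dots,y_z^{(j)})$ after $e$ factors have acted, for $0\le e\le2n$. Define the event

$$\mathcal E_j:\qquad Y_i^{[j]}\ne Y_k^{[j]}\quad\text{whenever }0<k-i<2^{j+2}.$$

It depends only on $\varphi_1,\dots,\varphi_j$.

**The base layer.** Among one, two or three consecutive factors, one of the two kinds occurs exactly once. The total shift of $\sigma_z$ is therefore $\alpha_\rho(P)+\alpha_\lambda(Q)$, where $P,Q$ have weight at most $\ell$ and are not both trivial. By Lemma 5.2, $\mathcal E_0$ always holds.

**The inductive step.** Fix $\varphi_1,\dots,\varphi_{j-1}$ such that $\mathcal E_{j-1}$ holds, and put $g=2^{j+1}$. We only need to consider pairs with $0<k-i<2g$ and $Y_i^{[j-1]}=Y_k^{[j-1]}$. For these, $k-i\ge g$.

Up to terms independent of $\varphi_j$, the change in $y_z^{(j)}$ between positions $i$ and $k$ is

$$\sum_e\Big[\varphi_j\big(Y_{e-1}^{[j-1]}\big)+\varphi_j\big(Y_e^{[j-1]}\big)\Big].$$

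The sum runs over those $i<e\le k$ for which the $e$-th factor is of the first kind.

Set $c=i+g-1$, so that $i<c<k$. Every $e$ with $i\le e<k$ satisfies $|e-c|<g$. By $\mathcal E_{j-1}$, the point $Y_c^{[j-1]}$ differs from all other points of this segment, including $Y_k^{[j-1]}=Y_i^{[j-1]}$. Exactly one of the two factors adjacent to position $c$ is of the first kind. Thus $\varphi_j(Y_c^{[j-1]})$ occurs exactly once in the sum, and the change vanishes with probability $2^{-q}$.

A union bound over pairs and layers gives

$$\Pr(\mathcal E_s\text{ fails})\le s(2n)^22^{-q}\le e^{-2}.$$

Since $2n<2^{s+2}$, the event $\mathcal E_s$ implies $Y_{2n}^{[s]}\ne Y_0^{[s]}$, which excludes $\mathcal R_z$. ∎

### B.3 Proof of Lemma 5.4

Let $y$ collect the top registers of all cells, and let $y'$ collect all other registers. Both $WPW^\dagger$ and $Q$, and therefore their product $V$, have the form

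$$|y',y\rangle\mapsto\omega\,\epsilon(y')\,(-1)^{\zeta\cdot y}\,|g(y'),\,y+h(y')\rangle .$$

Here $\omega^4=1$, $\epsilon(y')=\pm1$, and $\zeta$ is a fixed vector. The vectors $\zeta$ add under multiplication.

The permutation $g$ translates the base and adds to each layer a function of the layers below it. Each squaring of $g$ fixes one more layer, starting with the base. Hence $g^{2^s}$ is the identity.

Since $2^s$ is even, $V^{2^s}$ has $\zeta=0$ and a real prefactor. It acts as

$$|y',y\rangle\mapsto\epsilon'(y')\,|y',\,y+h'(y')\rangle,\qquad\epsilon'(y')=\pm1.$$

The square of this map is the identity. ∎
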